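\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[shortlabels]{enumitem}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}
\title{The Secret Key Cost of Information Privacy\\ in Decentralized Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensors report simultaneously to a fusion center, which should detect a binary public hypothesis and remain ignorant of a binary private one. We ask how long a secret key the sensors must share to do as well as a trusted curator who sees all their observations. For randomly drawn hypotheses, the answer is set by the entropy of the entire observation, although only one bit is protected.

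Let the observations of $s\to\infty$ sensors be stationary and ergodic with entropy rate $\calH>0$, and let the hypotheses be independent, uniformly random, publicly known Boolean functions of them. The following holds with high probability. At any key rate below $\calH$, every choice of local mappings gives the two hypotheses asymptotically equal Bayes errors, whatever the message sizes and local randomization. At any key rate above $\calH$, the public hypothesis can be detected without error while the error for the private one is at least $1/8-o(1)$. A sufficiently large constant multiple of $\calH$ brings the latter arbitrarily close to $1/2$. For a fixed number of sensors with independent uniform observations on $N$ letters, the threshold is $(s-1)\log N$ bits, up to $O(\log\log N)$.

For every joint distribution, we also construct mappings that have $\epsilon$-information privacy and come within $\eta$ of the error of the best $\epsilon$-private curator. Their key and messages are $O(1+1/(\epsilon\eta))$ times as long as the raw data. Secret training samples can replace knowledge of the distribution when the curator's classifiers have bounded VC dimension. If the distribution is known and the sensors transmit in turn and hear one another, $O(1+1/(\epsilon\eta))$ key bits suffice.
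\end{abstract}

\section{Introduction}\label{sec:intro}

The devices in an Internet of Things network often report to a service provider that is trusted with one question only. Meters and motion sensors in a building may be installed to detect an equipment fault, and the same readings may show whether a resident is at home. In the language of decentralized detection \cite{Tsi}, the provider is a fusion center, the fault is a \emph{public hypothesis} $H$, and the resident's presence is a \emph{private hypothesis} $G$.

A trusted curator who collects all the readings can protect $G$ by releasing only a suitably randomized decision about $H$. Sun, Tay and He \cite{STH} proposed to dispense with the curator. Each sensor applies its own privacy mapping, and the mappings are tuned on training data so that $H$ stays detectable and $G$ does not. Their proposal raises two basic questions. How much of the curator's performance can local mappings recover? If they fall short, what must the sensors be given to close the gap?

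The natural resource is a secret key, shared by the sensors and withheld from the fusion center. Since $G$ is a single bit, one might hope that a few key bits are enough. We show that, for most pairs of hypotheses in a large network, a key is useless until it is about as long as a one-time pad for \emph{all} the observations. With a shorter key, no design can treat $H$ and $G$ differently, even though they are nearly independent. At that length the behavior changes abruptly, and a constant multiple of it brings the network as close to the curator as we wish.

\subsection{Related Work}

Information privacy was introduced in \cite{CF} for a single encoder. The decentralized problem of \cite{STH} was extended to uncertain private hypotheses in \cite{ST1} and combined with data privacy in \cite{ST2}. These works optimize local mappings that use no shared secret. Related tradeoffs for multi-agent estimation and for learning are studied in \cite{WST,JS}.

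The closest work is that of Kurri, Narayanan, Prabhakaran and Sahasranand \cite{KNPS}. Their clients hold i.i.d.\ samples, and the server should learn the class of the sampling distribution and nothing more about it. They prove that this can be impossible without a key, that one key bit suffices for a class of two distributions against a class of one, and that a key of polynomial length suffices for general classes over a fixed alphabet. We use the same kind of key, and prove a lower bound that grows linearly with the network and has a sharp constant.

With a long enough key, a private simultaneous messages (PSM) protocol \cite{FKN} reveals the curator's decision and nothing else. Protocols of quasipolynomial size were recently given in \cite{QPSM}. Our construction protects only $G$, and has linear size at fixed accuracy. The PSM communication lower bound for random functions in \cite{AHMS} relies on the whole input being hidden. The lower bound of \cite{HM} on shared randomness concerns conditional disclosure of secrets, where privacy is required input by input. Neither covers a single bit that is protected weakly and on average. Indeed, a single encoder can hide any one predicate of a nearly uniform message with a short key \cite{RW,DS}, in contrast with Shannon's bound for perfect secrecy \cite{Sha}.

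Our converse borrows the principle that a random function is non-malleable against any small family of tampering maps \cite{DW,DPW,CG}. The new step is to extract such a family from privacy mappings that have arbitrarily many parameters. We also use the exponential race, as in \cite{LE}, and Janson's coloring argument \cite{Jan}. Our construction borrows the use of dummy records \cite{KYS} and the observation, familiar from the shuffle model \cite{CSUZZ}, that a shuffled list reveals no more than a histogram.

\subsection{Our Contributions}

\begin{enumerate}
\item We prove that mappings with a short key cannot be tailored to a hypothesis whose values at different observation vectors are drawn independently (Theorem~\ref{thm:converse}). The bound is non-asymptotic. It allows correlated observations, and any message sizes and local randomization.
\item For every joint distribution, we construct mappings that keep the curator's privacy budget exactly and approach its error, with key and communication linear in the size of the data (Theorem~\ref{thm:decoy} and Corollary~\ref{cor:curator}). We give a nonparametric version with a finite-sample guarantee (Corollary~\ref{cor:learn}).
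\item For randomly drawn hypotheses, we locate the key length at which the network first separates $H$ from $G$ (Theorem~\ref{thm:threshold}). It is asymptotically $s\calH$ for a stationary ergodic field of $s$ sensors, and $(s-1)\log N$ for a fixed number of sensors with independent uniform observations. For a privacy threshold $\theta<1/8$ in the design problem of \cite{STH}, the optimal error drops there from $\theta$ to $0$.
\end{enumerate}

Section~\ref{sec:model} sets up the problem. Sections~\ref{sec:converse} and~\ref{sec:design} give the converse and the construction, Section~\ref{sec:threshold} combines them, and Section~\ref{sec:conclusions} concludes. Proofs are in the appendices.

\emph{Notations:} Superscripts index sensors. We write $\log$ for the base-$2$ logarithm and $\ln$ for the natural one, and $p_X$ and $p_{X\mid Z}$ for probability mass functions. All alphabets are finite.

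\section{Problem Formulation and Information Privacy}\label{sec:model}

\subsection{System Model}

There are $s\geq2$ sensors. Sensor $t$ observes $X^t\in\calX$, where $|\calX|=N\geq2$, and $X=(X^1,\ldots,X^s)$. The hypotheses $H,G\in\{0,1\}$ are jointly distributed with $X$, and $G$ is not constant.

The sensors share a key $K$ that is independent of $(X,H,G)$ and takes at most $M$ values, with any distribution. We call $\log M$ the key length. Sensor $t$ sends a message $Z^t$, and
\begin{align*}
\P(Z=\bz\mid X=\bx,K=k,H,G)=\prod_{t=1}^s Q^t(z^t\mid x^t,k).
\end{align*}
We call $Q=(p_K,Q^1,\ldots,Q^s)$ a \emph{mechanism}. Let $\calQ_M$ be the set of all mechanisms, with no bound on the message alphabets. The mappings of \cite{STH} belong to $\calQ_1$.

The fusion center knows $p_{X,H,G}$ and $Q$, and sees only $Z$. The key is used for one release. We write $P_e(Q)$ for the Bayes error of detecting $H$ from $Z$. A \emph{curator} may produce $Z$ from $X$ through an arbitrary channel.

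\subsection{Information Privacy}

We use the privacy criteria of \cite{STH}. The first is the least average of the Type~I and Type~II errors of a detector for $G$,
\begin{align*}
R(Q)=\frac12\sum_{\bz}\min_{g\in\{0,1\}}p_{Z\mid G}(\bz\mid g).
\end{align*}
For a privacy threshold $\theta\in[0,1/2]$, the design problem of \cite{STH} becomes
\begin{align}\label{eq:design}
\calE_M(\theta)=\inf\{P_e(Q): Q\in\calQ_M,\ R(Q)\geq\theta\}.
\end{align}
If $H$ and $G$ are one and the same fair bit, then $P_e(Q)=R(Q)$, and the error cannot be below $\theta$.

\begin{Definition}[Information privacy \cite{CF,STH}]
The output $Z$ has $\epsilon$-information privacy if
\begin{align}\label{eq:ip}
e^{-\epsilon}\leq p_{G\mid Z}(g\mid\bz)/p_G(g)\leq e^{\epsilon}
\end{align}
for both values of $g$ and every $\bz$ of positive probability. It has $(\epsilon,\delta)$-information privacy if \eqref{eq:ip} holds at $(g,\bz)=(G,Z)$ with probability at least $1-\delta$.
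\end{Definition}

Let $\calE_M(\epsilon,\delta)$ be the infimum of $P_e(Q)$ over all $Q\in\calQ_M$ with $(\epsilon,\delta)$-information privacy. Let $\calE_{\rm cur}(\epsilon)$ be the least error of a curator with $\epsilon$-information privacy.

Processing an output replaces its posteriors by averages of them, so it preserves $\epsilon$-information privacy. It also cannot decrease $R$. In particular, an optimal curator need only release its binary decision.

\subsection{Generic Hypotheses}

Some problems need no key, for instance when $H$ is a function of $X^1$ and is independent of $G$. Our lower bounds describe what happens for most hypotheses, in the following sense.

\begin{Definition}[Generic hypotheses]
Fix $p\in(0,1/2]$. For each $\bx\in\calX^s$, draw $h(\bx)\sim\mathrm{Bernoulli}(1/2)$ and $g(\bx)\sim\mathrm{Bernoulli}(p)$, all independently. The tables $h,g$ are then fixed and made public, and $H=h(X)$, $G=g(X)$.
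\end{Definition}

The mechanism may be designed with full knowledge of the tables, and all errors and posteriors are computed with the tables fixed. In statements about generic hypotheses, $o(1)$ denotes a quantity that tends to zero in probability over the draw of $(h,g)$.

\section{Limits of Privacy Mappings with Short Keys}\label{sec:converse}

For a table $b:\calX^s\to[0,1]$ and a function $\phi:[0,1]\to\mathbb{R}$, let
\begin{align*}
\Phi(Q,b)=\E\big[\phi\big(\E[b(X)\mid Z]\big)\big].
\end{align*}
If $b(\bx)$ is the probability that a hypothesis is true given $X=\bx$, then $\E[b(X)\mid Z]$ is its posterior at the fusion center. The choice $\phi(u)=\min\{u,1-u\}$ gives its Bayes error. For a random table, let $\bar\Phi(Q)=\E_b\,\Phi(Q,b)$. This is the performance of $Q$ on a table drawn \emph{after} $Q$ was chosen. The next theorem says that seeing the table first does not help.

\begin{Theorem}\label{thm:converse}
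Let $p_X$ be any distribution on $\calX^s$, let $A\subseteq\calX^s$, and put
\begin{align*}
\beta=\P(X\notin A),\qquad V=\sum_{\bx\in A}p_X(\bx)^2,\qquad L=3sN^{\alpha}M\ln(MN^s).
\end{align*}
Here $\alpha=1$ if $X^1,\ldots,X^s$ are independent, and $\alpha=2$ otherwise. If the entries $b(\bx)\in[0,1]$ are independent random variables and $\phi$ is $1$-Lipschitz, then
\begin{align}\label{eq:converse}
\E_b\sup_{Q\in\calQ_M}\big|\Phi(Q,b)-\bar\Phi(Q)\big|\leq2\beta+5(LV)^{1/10}.
\end{align}
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:converse}.
\end{IEEEproof}

The mechanisms cannot be counted directly, since their alphabets are unbounded. We count instead the maps that take the true observation to a sample from the fusion center's posterior. Once the key and all local randomness are fixed, such a map is determined by $O(sN^\alpha M)$ parameters. These are too few to fit the roughly $1/V$ independent entries of the table that matter.

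Shared randomness that the fusion center also sees only averages $\Phi$ over mechanisms in $\calQ_M$. Any amount of it can therefore be added without affecting \eqref{eq:converse}.

We say that a sequence of networks has \emph{short keys} if the sets $A$ can be chosen so that $\beta\to0$ and $LV\to0$.

\begin{Corollary}\label{cor:short}
For generic hypotheses and short keys, the following hold uniformly over $Q\in\calQ_M$.
\begin{enumerate}[(i)]
\item If $p=1/2$, then $P_e(Q)=R(Q)+o(1)$.
\item If $P_{\rm rec}(Q)$ is the largest probability of recovering the whole vector $X$ from $Z$, then $P_e(Q)\geq\frac12-\frac12\sqrt{P_{\rm rec}(Q)}-o(1)$.
\item For fixed $\epsilon>0$ and $\delta\in[0,p^2]$, if $Q$ has $(\epsilon,\delta)$-information privacy, then
\begin{align*}
P_e(Q)\geq\frac12-\frac12\sqrt{\frac{pe^{\epsilon}}{1-p}}-o(1).
\end{align*}
\end{enumerate}
In contrast, for any fixed $\theta<1/2$ and $\epsilon>0$, the curator that releases $H$ has zero error, $R\geq\theta$ and $\epsilon$-information privacy, with probability tending to one.
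\end{Corollary}
\begin{IEEEproof}
See Appendix~\ref{app:short}.
\end{IEEEproof}

By part (i), two asymptotically independent bits have the same error tradeoff as two identical bits. Part (ii) gives the reason: the network can convey $H$ only by giving away its raw data with non-vanishing probability.

\section{Privacy Mapping Design}\label{sec:design}

In this section $p_{X,H,G}$ is arbitrary. We show how the sensors can imitate a given curator by placing their observation in a list of decoys.

\subsection{The Decoy Mechanism}

Let $Y\in\{0,1\}$ be the output of a curator. It can be generated by comparing $p_{Y\mid X}(1\mid X)$ with an independent uniform seed. Only the position of the seed among at most $N^s+1$ intervals matters. Let sensor $s$ draw this position and append it to its observation. We call the resulting vector $\tilde X$ a \emph{record}, and write $Y=f(\tilde X)$. A deterministic curator needs no seed.

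Suppose that all four \emph{cells} $\{Y=y,G=g\}$ have positive probability, and let $P_{y,g}$ be the law of $\tilde X$ given the cell. Let $D$ be such that each $P_{y,g}$ is a mixture of at most $D$ product distributions. Conditioning on the first $s-1$ coordinates shows that $D=N^{s-1}$ is always valid.

Fix integers $m_0,m_1\geq0$ and $\lambda\in[0,1)$. Put $j=m_0+m_1$ and $m=\min\{m_0,m_1\}$. The mechanism forms a list of $j+1$ records in one of two modes, with all draws independent.
\begin{itemize}
\item \emph{Live mode} (probability $1-\lambda$). For each $y$, draw $U_y$ uniformly from $\{0,\ldots,m_y\}$. Draw $U_y$ decoys from $P_{y,1}$ and $m_y-U_y$ decoys from $P_{y,0}$. Add the true record.
\item \emph{Cover mode} (probability $\lambda$). Draw $(y^*,g^*)$ uniformly from $\{0,1\}^2$. Proceed as in the live mode, but set $U_{y^*}=g^*m_{y^*}$ and replace the true record by one more decoy from $P_{y^*,g^*}$.
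\end{itemize}
The list is put in uniformly random order, and sensor $t$ sends coordinate $t$ of each entry. The fusion center evaluates $f$ on every entry. It outputs the unique value $\hY=y$ that occurs $m_y+1$ times.

The number of decoys in each class of $f$ is fixed, so the count reveals $Y$. The number with each private label is random, so the count hides $G$ except at its two extreme values. The cover mode protects those two values.

\begin{Theorem}\label{thm:decoy}
Suppose that the four cells have positive probability.
\begin{enumerate}[(i)]
\item If $\lambda=0$, the decoy mechanism $Q$ belongs to $\calQ_M$ with $M=(j+1)(4D)^j$. It satisfies $\hY=Y$ and
\begin{align*}
R(Q)\geq\frac12\sum_{y\in\{0,1\}}\frac{m_y}{m_y+1}\min_g p_{Y\mid G}(y\mid g).
\end{align*}
\item Suppose that $Y$ has $\epsilon$-information privacy, where $\epsilon>0$, and let
\begin{align}\label{eq:lambda}
\lambda=\frac{4}{4+(m+1)(e^\epsilon-1)}.
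\end{align}
Then the mechanism belongs to $\calQ_M$ with $M=(j+2)(4D)^{j+1}$. It has $\epsilon$-information privacy, and $\P(\hY\neq H)\leq\P(Y\neq H)+\lambda/2$.
\end{enumerate}
\end{Theorem}

\begin{Corollary}\label{cor:curator}
Let $\epsilon,\eta>0$ and $\ell=2\lceil2/(\epsilon\eta)\rceil-1$. For every $p_{X,H,G}$, there is a mechanism with $\epsilon$-information privacy and error at most $\calE_{\rm cur}(\epsilon)+\eta$. It sends $O(\ell s\log N)$ bits in total and has key length at most
\begin{align*}
\ell\big((s-1)\log N+2\big)+\log(\ell+1).
\end{align*}
If the sensors instead transmit in turn, and each hears the earlier messages, then key length $2\ell+\log(\ell+1)$ suffices.
\end{Corollary}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:decoy} and Corollary~\ref{cor:curator}]
See Appendix~\ref{app:decoy}.
\end{IEEEproof}

The last bound depends on neither $s$ nor $N$. The long keys required by Section~\ref{sec:converse} are therefore a cost of transmitting simultaneously. Note also that decoy messages can be longer than the raw observations, whereas \cite{STH} takes them to be no longer.

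\subsection{Nonparametric Design}

Suppose now, as in \cite{STH}, that $p_{X,H,G}$ is unknown and i.i.d.\ labeled training samples are available. The samples themselves can serve as decoys, provided that they are hidden from the fusion center and used once. The list is prepared offline, and each sensor stores its own coordinate of it.

Let $\calF$ be a class of maps $\calX^s\to\{0,1\}$ that has VC dimension $d$ and contains both constant maps. Let $\calE_{\calF}(\epsilon)$ be the least error of a curator that applies a randomly chosen member of $\calF$ and whose decision has $\epsilon$-information privacy.

\begin{Corollary}\label{cor:learn}
Let $\epsilon,\eta,\delta\in(0,1)$ and $\min_gp_G(g)\geq p_0>0$. There is a procedure that uses
\begin{align*}
n=O\left(\frac{d+\log(1/\delta)}{p_0\,\epsilon^2\eta^2}\right)
\end{align*}
training samples, the second half of which is hidden from the fusion center, to prepare one release with the following property. Condition on the first half and on the cells of the samples in the second half. With probability at least $1-\delta$ over these, the release has $\epsilon$-information privacy and error at most $\calE_{\calF}(\epsilon)+\eta$.
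\end{Corollary}
\begin{IEEEproof}
See Appendix~\ref{app:learn}.
\end{IEEEproof}

Privacy here holds against every detector for $G$, inside or outside $\calF$. The number of sensors enters the sample size only through $d$.

\section{The Critical Key Length}\label{sec:threshold}

We consider two regimes, each with a critical length $\kappa$.
\begin{enumerate}[label=(R\arabic*)]
\item \emph{Many sensors.} The process $X^1,X^2,\ldots$ is stationary and ergodic on a fixed alphabet, with entropy rate $\calH>0$. Here $s\to\infty$ and $\kappa=s\calH$.
\item \emph{Fine observations.} The number $s\geq2$ is fixed and $X$ is uniform on $\calX^s$. Here $N\to\infty$ and $\kappa=(s-1)\log N$.
\end{enumerate}
For $j\geq1$, let
\begin{align*}
\theta_j=\frac14\left(\frac{\lceil j/2\rceil}{\lceil j/2\rceil+1}+\frac{\lfloor j/2\rfloor}{\lfloor j/2\rfloor+1}\right),
\end{align*}
so that $\theta_1=1/8$, $\theta_2=1/4$ and $\theta_j\to1/2$.

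\begin{Theorem}\label{thm:threshold}
Consider generic hypotheses in regime (R1) or (R2), with $(\log M)/\kappa\to\rho$.
\begin{enumerate}[(i)]
\item Let $p=1/2$ and $\theta\in[0,1/2]$. If $\rho<1$, then $\calE_M(\theta)=\theta+o(1)$. If $\rho>j$ and $\theta<\theta_j$ for an integer $j\geq1$, then $\calE_M(\theta)=0$ with probability tending to one.
\item Let $\epsilon>0$ and $0<\delta\leq p^2$, with $\delta=0$ also allowed in (R2). For every integer $m\geq0$,
\begin{align*}
\calE_M(\epsilon,\delta)&\geq\frac12-\frac12\sqrt{\frac{pe^\epsilon}{1-p}}-o(1)&&\text{if }\rho<1,\\
\calE_M(\epsilon,\delta)&\leq\frac{2}{4+(m+1)(e^\epsilon-1)}+o(1)&&\text{if }\rho>2m+1.
\end{align*}
\item In (R2), the conclusions for $\rho<1$ hold whenever $\kappa-\log\log N-\log M\to\infty$. Those for $j=1$ and for $m=0$ hold whenever $\log M\geq\kappa+3$.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:threshold}.
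\end{IEEEproof}

For $0<\theta<1/8$, part (i) determines the limit of \eqref{eq:design} at every $\rho\neq1$. Below $\rho=1$ the key brings no benefit, and above it the network attains the curator's optimum. For every $\theta\in(0,1/2)$, the key length needed to attain that optimum is $\Theta(\kappa)$.

Part (ii) shows the same threshold under information privacy. Fix any budget $\epsilon$ and let the private event be sufficiently rare. Below the threshold, the error for $H$ is then as close to $1/2$ as we wish. Just above it, the error is at most $2/(3+e^\epsilon)+o(1)$.

\section{Conclusions}\label{sec:conclusions}

For generic hypotheses, simultaneous local mappings cannot stand in for a trusted curator, however they are optimized, unless the sensors share a long secret. In a large stationary ergodic network, the critical key rate is the entropy rate of the observations. For arbitrary hypotheses, a key that is a constant multiple of the data length recovers the curator's error to any fixed accuracy, at the same privacy budget.

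Three questions remain open. For $\theta\geq1/8$, we determine the required key length only up to a factor depending on $\theta$. Our lower bound uses random tables, and we do not know efficiently computable hypotheses with the same behavior. Finally, we treat a single release, and do not know whether the key can be amortized over many releases.

\appendices

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

Let $\Omega$ be the support of $p_X$. Given $Q$, let $X_1,\ldots,X_r$ be conditionally independent samples from $p_{X\mid Z}(\cdot\mid Z)$. This tuple is exchangeable. The first lemma represents it through a small family of maps.

\begin{Lemma}\label{lem:maps}
There are a random variable $\omega$ and families $\calT_\omega$ of maps on $\Omega$, depending only on $p_X$ and $M$, such that $|\calT_\omega|\leq e^L$ and the following holds. For each $Q\in\calQ_M$ and each $r$, there are independent copies $\omega_2,\ldots,\omega_r$ of $\omega$ and random maps $T_i\in\calT_{\omega_i}$, jointly independent of $X$, such that $(X,T_2(X),\ldots,T_r(X))$ has the law of $(X_1,\ldots,X_r)$.
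\end{Lemma}
\begin{IEEEproof}
We use two elementary facts. First, if $W_c$ are independent unit exponential variables and the weights $w_c\geq0$ are not all zero, then the maximizer of $w_c/W_c$ is almost surely unique and has law proportional to $w$. Second, $n$ hyperplanes divide $\mathbb{R}^q$ into at most $\sum_{i\leq q}\binom ni\leq(n+1)^q$ open regions.

Draw $K$. Then, for every sensor $t$ and every letter $a\in\calX$, independently draw a message $\zeta^t(a)\sim Q^t(\cdot\mid a,K)$. The pair $(K,\zeta)$ is independent of $X$, and setting $Z^t=\zeta^t(X^t)$ realizes the mechanism.

\emph{General case.} Let $\omega=(W_{k,\bx'})$ consist of independent unit exponentials, indexed by $k\in\{1,\ldots,M\}$ and $\bx'\in\Omega$. Given an array $v(t,a,a',k)\geq0$ with $q=sN^2M$ entries, let $T(\bx)$ be the second component of the pair $(k,\bx')$ that maximizes
\begin{align}\label{eq:score}
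\frac{p_X(\bx')}{W_{k,\bx'}}\prod_{t=1}^s v(t,x^t,x'^t,k).
\end{align}
Fix $\omega$ and consider positive arrays. For each $\bx$, two distinct pairs tie on a hyperplane in the coordinates $\ln v\in\mathbb{R}^q$. There are at most $N^s(MN^s)^2/2$ such hyperplanes, and $T$ does not change within an open region of their arrangement. Let $\calT_\omega$ be the set of maps given by these regions. Then $|\calT_\omega|\leq(MN^s)^{3q}=e^L$.

Now take
\begin{align*}
v(t,a,a',k)=p_K(k)^{1/s}\,Q^t(\zeta^t(a)\mid a',k),
\end{align*}
and let $T_i$ be the map defined by this array and a fresh copy $\omega_i$. Almost surely, \eqref{eq:score} has a unique maximizer for every $\bx\in\Omega$, since the pair $(K,\bx)$ has positive weight. A small perturbation makes $v$ positive and moves it off all the hyperplanes without changing any maximizer. Hence $T_i\in\calT_{\omega_i}$.

At $\bx=X$, the weights in \eqref{eq:score} are proportional to the posterior of $(K,X)$ given $Z$. Thus, given $(K,\zeta,X)$, the values $T_2(X),\ldots,T_r(X)$ are independent samples from $p_{X\mid Z}(\cdot\mid Z)$. Since $X$ has this same law given $Z$, the claim follows.

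\emph{Independent observations.} The posterior of $K$ is now proportional to $p_K(k)\prod_tp_{Z^t\mid K}(Z^t\mid k)$. Given $(K,Z)$, the coordinates of $X$ are independent with laws $p_{X^t\mid Z^t,K}$.

Let $\omega=(W_k)$ consist of $M$ independent unit exponentials. Consider the maps
\begin{align*}
T(\bx)=\big(\tau(t,x^t,k(\bx))\big)_{t=1}^s,\qquad k(\bx)=\arg\max_k\frac1{W_k}\prod_{t=1}^sv(t,x^t,k),
\end{align*}
where $v$ and $\tau$ each have $q=sNM$ entries and $\tau(t,a,k)$ lies in the support of $X^t$. There are at most $N^sM^2/2$ hyperplanes of ties, and at most $N^q$ arrays $\tau$. Defining $\calT_\omega$ through the open regions as before, we obtain $|\calT_\omega|\leq(N^sM^2)^qN^q\leq e^L$.

To define $T_i$, use a fresh copy $\omega_i$ and take $v(t,a,k)=p_K(k)^{1/s}p_{Z^t\mid K}(\zeta^t(a)\mid k)$. Draw fresh independent entries $\tau(t,a,k)\sim p_{X^t\mid Z^t,K}(\cdot\mid\zeta^t(a),k)$, choosing them arbitrarily when the condition has probability zero. Then $k(X)$ samples the posterior of the key, and $\tau$ samples the observations given that key. The rest of the argument is unchanged.
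\end{IEEEproof}

The second lemma applies the coloring method of \cite{Jan}.

\begin{Lemma}\label{lem:mgf}
Let the entries of $b$ be independent. For each $\bx$, let $\xi_\bx$ be a function of $b(\bx)$ and of the entries in a fixed set $\Gamma_\bx\not\ni\bx$ with $|\Gamma_\bx|\leq r-1$. Suppose that, for each value of the latter entries, $\xi_\bx$ has mean zero and lies in an interval of length one. Then, for all real $u$ and $c_\bx$,
\begin{align*}
\E_b\exp\Big(u\sum_\bx c_\bx\xi_\bx\Big)\leq\exp\Big(\frac{ru^2}{4}\sum_\bx c_\bx^2\Big).
\end{align*}
\end{Lemma}
\begin{IEEEproof}
Join each $\bx$ to the members of $\Gamma_\bx$. Every subgraph has average degree at most $2(r-1)$, so the graph can be properly colored with $2r$ colors.

Let $I$ be a color class, and condition on the entries outside $I$. The variables $\xi_\bx$, $\bx\in I$, are then independent and centered. Hoeffding's lemma gives
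\begin{align*}
\E_b\exp\Big(2ru\sum_{\bx\in I}c_\bx\xi_\bx\Big)\leq\exp\Big(\frac{(2ru)^2}{8}\sum_{\bx\in I}c_\bx^2\Big).
\end{align*}
H\"older's inequality over the $2r$ classes completes the proof.
\end{IEEEproof}

We now prove the theorem. Setting $b$ to zero outside $A$ changes each of $\Phi$ and $\bar\Phi$ by at most $\beta$. We make this change at a cost of $2\beta$. The remaining bound is trivial if $V=0$ or $LV>1$, so assume that $0<LV\leq1$.

\emph{Step 1: replace the posterior by samples.} Define
\begin{align*}
\Psi(\bx_1,\ldots,\bx_r;b)=\phi\Big(\frac1r\sum_{i=1}^rb(\bx_i)\Big),\qquad\Phi_r(Q,b)=\E\,\Psi(X_1,\ldots,X_r;b).
\end{align*}
Given $Z$, the sample mean has expectation $\E[b(X)\mid Z]$ and variance at most $1/(4r)$. Therefore
\begin{align}\label{eq:sample}
|\Phi(Q,b)-\Phi_r(Q,b)|\leq\frac1{2\sqrt r}\quad\text{for all }Q\text{ and }b.
\end{align}

\emph{Step 2: reveal one entry at a time.} For fixed $\bx_1,\ldots,\bx_r$, let
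\begin{align*}
\Delta_i(\bx_1,\ldots,\bx_r;b)=\E_b[\Psi\mid b(\bx_1),\ldots,b(\bx_i)]-\E_b[\Psi\mid b(\bx_1),\ldots,b(\bx_{i-1})].
\end{align*}
These differences telescope, so
\begin{align}\label{eq:telescope}
\Phi_r(Q,b)-\E_b\Phi_r(Q,b)=\sum_{i=1}^r\E\,\Delta_i(X_1,\ldots,X_r;b).
\end{align}
The term $\Delta_i$ vanishes if $\bx_i\notin A$ or $\bx_i\in\{\bx_1,\ldots,\bx_{i-1}\}$. Otherwise it depends on $b(\bx_i)$ and on at most $r-1$ other entries. For each value of those entries it has mean zero. It also lies in an interval of length one, because $\Psi$ does.

\emph{Step 3: remove the dependence on $Q$.} Fix $i$. By exchangeability and Lemma~\ref{lem:maps}, we may write $(X_1,\ldots,X_r)$ as $(T_1(X),\ldots,T_r(X))$. Here $T_i$ is the identity, $T_l\in\calT_{\omega_l}$ for $l\neq i$, and the maps are independent of $X$. Hence, for every $b$ and $Q$,
\begin{align}\label{eq:max}
\big|\E\,\Delta_i(X_1,\ldots,X_r;b)\big|\leq\E_\omega\max_{T_l\in\calT_{\omega_l},\,l\neq i}\Big|\sum_{\bx\in A\cap\Omega}p_X(\bx)\,\Delta_i\big(T_1(\bx),\ldots,T_r(\bx);b\big)\Big|.
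\end{align}
The right side does not depend on $Q$.

Fix the $\omega_l$. For each tuple of maps, Step~2 and Lemma~\ref{lem:mgf} bound the moment generating function of the sum in \eqref{eq:max} by $\exp(ru^2V/4)$. Counting both signs, there are at most $2e^{(r-1)L}\leq e^{rL}$ such sums. By Jensen's inequality, the expectation over $b$ of their maximum is at most
\begin{align*}
\inf_{u>0}\frac{rL+ru^2V/4}{u}=r\sqrt{LV}.
\end{align*}

Combining this with \eqref{eq:sample}--\eqref{eq:max} bounds the left side of \eqref{eq:converse} by $2\beta+r^{-1/2}+r^2\sqrt{LV}$. Taking $r=\lceil(LV)^{-1/5}\rceil\leq2(LV)^{-1/5}$ proves the theorem.

\section{Proof of Corollary~\ref{cor:short}}\label{app:short}

Over the draw of the tables, each probability $p_{H,G}(y,g)$ has variance at most $\sum_\bx p_X(\bx)^2\leq V+\beta\to0$. Hence
\begin{align}\label{eq:cells}
p_{H,G}(y,1)=\frac p2+o(1),\qquad p_{H,G}(y,0)=\frac{1-p}{2}+o(1),\qquad y\in\{0,1\}.
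\end{align}
This proves the statement about the curator.

For (i), apply Theorem~\ref{thm:converse} with $\phi(u)=\min\{u,1-u\}$ to $b=h$ and to $b=g$. The two tables have the same law, and hence the same $\bar\Phi$. So the Bayes errors for $H$ and $G$ differ by $o(1)$, uniformly in $Q$. The Bayes error for $G$ differs from $R(Q)$ by at most $|p_G(1)-1/2|=o(1)$.

For (ii) and (iii), put $q_H=\P(H=1\mid Z)$, $q_G=\P(G=1\mid Z)$, and
\begin{align*}
c(Q)=\E\sum_\bx p_{X\mid Z}(\bx\mid Z)^2\leq P_{\rm rec}(Q).
\end{align*}
For $\phi(u)=u^2/2$ and a $\mathrm{Bernoulli}(p)$ table, we have $2\bar\Phi(Q)=p^2+p(1-p)c(Q)$. Theorem~\ref{thm:converse} and \eqref{eq:cells} give, uniformly in $Q$,
\begin{align}\label{eq:variance}
\E\big(q_H-\tfrac12\big)^2=\tfrac14c(Q)+o(1),\qquad\mathrm{Var}(q_G)=p(1-p)c(Q)+o(1).
\end{align}
Therefore $P_e(Q)=\frac12-\E|q_H-\frac12|\geq\frac12-\frac12\sqrt{c(Q)}-o(1)$, which proves (ii).

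Under $(\epsilon,\delta)$-information privacy with $\delta\leq p^2$,
\begin{align*}
\mathrm{Var}(q_G)=\E\big[G\,(q_G-p_G(1))\big]\leq p_G(1)^2(e^\epsilon-1)+\delta\leq p^2e^\epsilon+o(1).
\end{align*}
By \eqref{eq:variance}, $c(Q)\leq pe^\epsilon/(1-p)+o(1)$, and (iii) follows.

\section{Proof of Theorem~\ref{thm:decoy} and Corollary~\ref{cor:curator}}\label{app:decoy}

\emph{Key.} The key gives the position of the true record, or indicates the cover mode. For each decoy, in list order, it also gives the cell $(y,g)$ and a product component of $P_{y,g}$, drawn with its mixture weight. Each sensor then draws its own coordinate of each decoy privately. This uses $(j+1)(4D)^j$ key values in the live mode and $(4D)^{j+1}$ in the cover mode, which gives both bounds on $M$.

\emph{Error.} In the live mode $\hY=Y$. In the cover mode $\hY=y^*$ is a fair bit independent of $H$. So $\P(\hY\neq H)=(1-\lambda)\P(Y\neq H)+\lambda/2$.

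\emph{Privacy.} Let $C=U_Y+G$ in the live mode, and $C=g^*(m_{y^*}+1)$ in the cover mode. Condition on the mode, on $G$, and on $(\hY,C)=(y,c)$. The true record, if present, then has law $P_{y,G}$, just like a decoy from that cell. Thus $Z$ is a uniformly ordered list of the following independent items:
\begin{itemize}
\item $c$ records from $P_{y,1}$ and $m_y+1-c$ records from $P_{y,0}$;
\item the decoys of class $1-y$, generated with $U_{1-y}$ uniform.
\end{itemize}
This law depends only on $(y,c)$. Hence $G\to(\hY,C)\to Z$ is a Markov chain, and it suffices to prove the privacy claims for $(\hY,C)$. We have
\begin{align}\label{eq:ladder}
\P(\hY=y,C=c\mid G=g)=\frac{(1-\lambda)\,p_{Y\mid G}(y\mid g)}{m_y+1}\,\ind{g\leq c\leq m_y+g}+\frac\lambda4\,\ind{c\in\{0,m_y+1\}}.
\end{align}
For $\lambda=0$, take the minimum over $g$ and sum over $y$ and $1\leq c\leq m_y$. This proves part (i).

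For part (ii), first let $1\leq c\leq m_y$. By \eqref{eq:ladder}, the posterior of $G$ is $p_{G\mid Y}(\cdot\mid y)$, which satisfies \eqref{eq:ip}. Next let $c\in\{0,m_y+1\}$. Both likelihoods in \eqref{eq:ladder} lie between $\lambda/4$ and $\lambda/4+(1-\lambda)/(m+1)$. By \eqref{eq:lambda}, the larger is at most
\begin{align*}
1+\frac{4(1-\lambda)}{\lambda(m+1)}=e^\epsilon
\end{align*}
times the smaller. The unconditional probability of $(y,c)$ lies between the two likelihoods, so \eqref{eq:ip} holds again. This proves the theorem.

For the corollary, let $Y$ be the decision of an optimal $\epsilon$-private curator. If $Y$ is constant, the sensors need send nothing. Otherwise \eqref{eq:ip} forces all four cells to have positive probability. Apply part (ii) with $D=N^{s-1}$ and $m_0=m_1=\lceil2/(\epsilon\eta)\rceil-1$. The list has $\ell$ records of $O(s\log N)$ bits each, and $\lambda/2\leq2/((m+1)\epsilon)\leq\eta$.

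When the sensors transmit in turn, let the key give only the position of the true record (or the cover mode) and the cells of the decoys. This takes at most $(\ell+1)4^\ell$ values. Sensor $t$ has heard the first $t-1$ coordinates of each decoy, and draws coordinate $t$ from the corresponding conditional law under $P_{y,g}$. The joint law of $(H,G,Z)$ is unchanged.

\section{Proof of Corollary~\ref{cor:learn}}\label{app:learn}

We use the VC bound \cite{BLM}: for a class of events of VC dimension $d$, with probability at least $1-\delta$, the empirical frequencies from $n$ samples are all within $O(\sqrt{(d+\log(1/\delta))/n})$ of the true probabilities.

Put $\xi=\epsilon\eta/64$. By the Chernoff bound, each value of $G$ occurs at least $np_0/4$ times in the first half of the sample, except with probability $\delta/4$. So, with probability at least $1-\delta/2$, the first half estimates $\P(Y\neq H)$, $p_Y(y)$ and $p_{Y\mid G}(y\mid g)$ within $\xi$ for the decision $Y$ of every classifier in $\calF$. By linearity, the same holds for all mixtures of classifiers.

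A decision $Y$ has $\epsilon$-information privacy exactly when the quantities
\begin{align}\label{eq:slack}
p_{Y\mid G}(y\mid g)-e^{-\epsilon}p_Y(y),\qquad e^\epsilon p_Y(y)-p_{Y\mid G}(y\mid g)
\end{align}
are nonnegative for all $y$ and $g$. Each is estimated within $4\xi$. Choose the mixture of least estimated error among those whose estimates of \eqref{eq:slack} are all at least $-4\xi$. The optimal private mixture is a candidate. Hence the chosen one has error at most $\calE_\calF(\epsilon)+2\xi$, and its true values in \eqref{eq:slack} are at least $-8\xi$.

Now replace its decision by a fair coin with probability $\eta/2$. For a fair coin, the quantities \eqref{eq:slack} are at least $\epsilon/4$, and $(\eta/2)(\epsilon/4)=8\xi$. The resulting $Y$ therefore has $\epsilon$-information privacy. Its error is at most $\calE_\calF(\epsilon)+\eta/2$, and each of its cells has probability at least $p_0\eta/4$.

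Let $m_0=m_1=m=\lceil4/(\epsilon\eta)\rceil-1$, and attach a fresh seed to each sample in the second half. By the Chernoff bound, each cell contains at least $m+1$ of these records, with probability at least $1-\delta/2$. Given their cells, the records are independent with laws $P_{y,g}$, so they can be used as the decoys. Theorem~\ref{thm:decoy}(ii) gives $\epsilon$-information privacy, with additional error at most $\lambda/2\leq\eta/2$.

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

In (R1), fix a small $\xi>0$ and let
\begin{align*}
A=\big\{\bx:2^{-s(\calH+\xi)}\leq p_X(\bx)\leq2^{-s(\calH-\xi)}\big\}.
\end{align*}
The Shannon--McMillan theorem \cite{CT} states that $\beta=\P(X\notin A)\to0$. Also, $V\leq2^{-s(\calH-\xi)}$ and $|A|\leq2^{s(\calH+\xi)}$. In (R2), let $A=\calX^s$, so that $\beta=0$ and $V=N^{-s}$.

\emph{Below the threshold.} In (R1) with $\rho<1$, we have $L=2^{s\rho\calH+o(s)}$, so $LV\to0$ if $\xi<(1-\rho)\calH$. In (R2) we have $\alpha=1$, and $LV=O(MN^{1-s}\log N)$ for $M\leq N^{s-1}$. This tends to zero under the condition in part (iii), and in particular when $\rho<1$. The keys are therefore short, and Corollary~\ref{cor:short} gives both lower bounds.

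For the matching upper bound in part (i), let each sensor independently erase its observation with a common probability, and otherwise send it. As this probability goes from $0$ to $1$, $R(Q)$ moves continuously from $0$ to $1/2$. Some such $Q\in\calQ_1$ has $R(Q)=\theta$, and then $P_e(Q)=\theta+o(1)$ by Corollary~\ref{cor:short}(i).

\emph{Above the threshold.} Let $\P'$ denote the law conditioned on $X\in A$. Build the decoy mechanism for $\P'$ and the curator $Y=h(X)$. The sensors run it whether or not $X\in A$. Since $\beta\to0$ and $V\to0$, the estimates \eqref{eq:cells} hold under both $\P$ and $\P'$. We may take $D=|A|$ in (R1) and $D=N^{s-1}$ in (R2). In the live mode $\hY=H$ for every observation, including those outside $A$.

For part (i), take $\lambda=0$, $m_0=\lceil j/2\rceil$ and $m_1=\lfloor j/2\rfloor$. If $\rho>j$ and $\xi$ is small, then eventually $(j+1)(4D)^j\leq M$. The error for $H$ is zero, and Theorem~\ref{thm:decoy}(i) gives $R\geq\theta_j-o(1)$ under $\P'$. The same bound holds under $\P$, because
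\begin{align*}
\P(Z=\bz\mid G=g)\geq\P(X\in A\mid G=g)\,\P'(Z=\bz\mid G=g)
\end{align*}
and $\P(X\in A\mid G=g)=1-o(1)$.

For part (ii), fix $\epsilon'\in(0,\epsilon)$. With probability tending to one, $Y=H$ has $\epsilon'$-information privacy under $\P'$. Apply Theorem~\ref{thm:decoy}(ii) with budget $\epsilon'$ and $m_0=m_1=m$. The key eventually fits if $\rho>2m+1$ and $\xi$ is small. The error is at most $\lambda/2$.

In (R2) we have $\P'=\P$, so the mechanism has $\epsilon$-information privacy. In (R1), Markov's inequality gives $\P(X\notin A\mid Z)\leq\sqrt\beta$ with probability at least $1-\sqrt\beta$. On this event, the posteriors of $G$ under $\P$ and $\P'$ differ by at most $\sqrt\beta$. The priors differ by at most $\beta$ and are bounded away from zero. Since $\epsilon'<\epsilon$ and $\delta>0$, the mechanism eventually has $(\epsilon,\delta)$-information privacy under $\P$. Letting $\epsilon'\uparrow\epsilon$ proves part (ii).

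Finally, in (R2), the mechanisms for $j=1$ in part (i) and for $m=0$ in part (ii) each use at most $8N^{s-1}=2^{\kappa+3}$ key values. This completes part (iii).

\end{document}
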